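# Operator-valued COGARCH processes driven by arbitrary cylindrical Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct COGARCH processes whose volatility takes values in the positive trace class operators on a separable Hilbert space. The noise is any cylindrical Lévy process and the intercept may be singular. Past squared jumps enter through any family of positivity preserving linear maps with locally integrable norm. Without moment assumptions, we show that the equation has a pathwise unique strong solution. The proof combines a dimension-free inequality for operator square roots with a Lévy–Itô decomposition valid for every cylindrical Lévy process.

We then give two necessary and sufficient conditions for stationarity. If the jump covariance is a multiple of the identity, a stationary solution with finite mean exists precisely when an explicit operator series converges. For normal variance mixture jumps and kernels of BEKK form, a stationary solution exists precisely when the total variance over unit time intervals, started from the intercept, stays bounded in probability. In the latter case the volatility converges in law to a mixing stationary solution.

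## 1. Introduction

This paper extends the multivariate COGARCH(1,1) process of Stelzer [20] to infinite dimension and infinite order. That process generalizes the univariate model of [14] and is defined by
$$dG_t=V_{t-}^{1/2}\,dL_t,\qquad V_t=C+Y_t,\qquad dY_t=(BY_{t-}+Y_{t-}B^*)\,dt+A\,d[G,G]^{\mathfrak d}_t\,A^*, \tag{1.1}$$
with a Lévy process $L$ in $\mathbb R^d$ and a positive definite matrix $C$. By [20, Theorem 3.6], the volatility is a linear filter of the past squared jumps of $G$. Its left-continuous version satisfies
$$V_t=f(t)+\sum_{0<s<t}\Phi_{t-s}(\Delta G_s\Delta G_s^*),\qquad G_t=\int_0^tV_s^{1/2}\,dL_s, \tag{1.2}$$
where $f(t)=C+e^{Bt}Y_0e^{B^*t}$ and $\Phi_t(X)=e^{Bt}AXA^*e^{B^*t}$.

For forward curves and very large markets one needs covariance operators in place of matrices. Ornstein–Uhlenbeck type models [4] and affine pure jump models [8] are available, while infinite-dimensional Wishart processes have finite rank [7]. The functional GARCH model of [3] works in discrete time and describes pointwise variances. To our knowledge, no operator-valued counterpart of (1.1), in which a single noise drives both returns and volatility, has been constructed. Higher orders and fractional kernels have been studied in one dimension [6, 12], but Stelzer and Vestweber [21] note that usable parameter conditions are lacking for multivariate COGARCH$(p,q)$ processes.

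There are two obstacles.

First, the existence proofs in [17, 20] keep $V$ in the interior of the positive semidefinite cone, where the square root is locally Lipschitz. Even there, the coefficient is not globally Lipschitz [20, Lemma 6.4]. In infinite dimension, the cone of positive trace class operators has no interior.

Second, the moment formulae of [20] require the jump covariance to be a multiple of the identity. In infinite dimension such a noise is only cylindrical, and its jumps have no norm by which to sort them into small and large ones. For this reason, the general integration theory for cylindrical Lévy processes [13] is built without a Lévy–Itô decomposition. A decomposition into a square integrable and a compound Poisson part was obtained for diagonal noise in [15].

We remove both obstacles. Theorem 2.1 gives such a decomposition for every cylindrical Lévy process. Lemma 3.4 shows that (1.2) is globally Lipschitz as an equation for $V^{1/2}$, with a constant independent of the dimension. Together they yield our main result, Theorem 3.3: equation (1.2) is well posed for every cylindrical Lévy process, every positive input $f$ with locally integrable trace, and every positivity preserving kernel with locally integrable norm. Already in $\mathbb R^d$, this allows $C$ and $Y_0$ in (1.1) to be singular simultaneously. It also covers every order $(p,q)$ whose kernel preserves positivity.

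Several ingredients are classical. The proof of Theorem 2.1 adapts the factorization method of Nikishin and Maurey [16] to an infinite Lévy measure. Lemma 3.4 combines the Araki–Yamagami inequality [2] with properties of the Bures distance [5, 10]. For Gaussian BEKK-ARCH models, a linear recursion of the kind used in Lemma 5.3 appears in [18].

Section 2 contains the notation and the decomposition of the noise. Section 3 defines the processes and states well-posedness. Section 4 treats approximation by the processes of [20], the Markov property and stationarity. All proofs are in Section 5.

## 2. Preliminaries

### 2.1. Notation

Let $H$ be a real separable Hilbert space with norm $|\cdot|$ and orthonormal basis $(e_i)$. Let $P_n$ be the projection onto the span of $e_1,\dots,e_n$. Finite dimension is allowed, and $\mathbb R^{\mathbb N}$ below then means $\mathbb R^d$. We call $F$ a *finite matrix* if $F=P_nFP_n$ for some $n$. The operator $h\mapsto\langle v,h\rangle u$ is written $uv^*$.

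The trace norm and the Hilbert–Schmidt norm are $\|\cdot\|_1$ and $\|\cdot\|_2$. The self-adjoint trace class operators form the space $\mathbb S$, with positive cone $\mathbb S^+$. On $\mathbb S^+$ we use the complete metric
$$\rho(X,Y)=\|X^{1/2}-Y^{1/2}\|_2 .$$
It satisfies
$$\rho(X,Y)^2\le\|X-Y\|_1\le\rho(X,Y)\big(\sqrt{\operatorname{tr}X}+\sqrt{\operatorname{tr}Y}\big). \tag{2.1}$$
The first inequality is that of Powers and Størmer [19], and the second is elementary.

We put $\mathcal X=L^1_{\rm loc}(\mathbb R^+;\mathbb S^+)$ and $\rho_T(f,f')^2=\int_0^T\rho(f(t),f'(t))^2\,dt$. By (2.1), the $\rho_T$ generate the Polish topology of $\mathcal X$. All filtrations satisfy the usual conditions.

### 2.2. Cylindrical Lévy processes

A *cylindrical Lévy process* [1] is a family of linear maps $L_t$ from $H$ to the real random variables, each continuous in probability, such that $(L_t(h_1),\dots,L_t(h_n))_{t\ge0}$ is an $(\mathcal F_t)$-Lévy process for all $h_1,\dots,h_n\in H$.

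The non-zero jump sequences $x_t=(\Delta L_t(e_i))_i\in\mathbb R^{\mathbb N}$ form a Poisson random measure $N$ with intensity $dt\,\nu(dx)$. The measure $\nu$ is $\sigma$-finite, since the sets $D_m=\{\max_{i\le m}|x_i|>1/m\}$ have finite measure and increase to $\mathbb R^{\mathbb N}\setminus\{0\}$. We write $\tilde N$ for the compensated measure. If $F$ is a finite matrix, then $Fx\in H$ is defined for all $x\in\mathbb R^{\mathbb N}$.

**Theorem 2.1.** *Let $L$ be a cylindrical Lévy process.*

(i) *The map $F\mapsto Fx$ extends linearly to all Hilbert–Schmidt operators, in such a way that $\int(|Fx|^2\wedge1)\,\nu(dx)\to0$ as $\|F\|_2\to0$. The extension has a version that is jointly Borel in $(F,x)$. In particular, $\langle h,x\rangle$ is defined $\nu$-a.e. for each $h\in H$.*

(ii) *For every $\varepsilon>0$ there are a Borel set $\Lambda$ and a constant $\sigma<\infty$ with*
$$\nu(\Lambda^c)\le\varepsilon,\qquad\int_\Lambda|Fx|^2\,\nu(dx)\le\sigma\|F\|_2^2\quad\text{for all Hilbert–Schmidt }F. \tag{2.2}$$

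(iii) *For such a set $\Lambda$ there are $b\in H$ and a cylindrical Brownian motion $W$ with bounded, possibly degenerate, covariance operator such that*
$$L_t(h)=t\langle b,h\rangle+W_t(h)+\int_0^t\!\!\int_\Lambda\langle h,x\rangle\,\tilde N(ds,dx)+\int_0^t\!\!\int_{\Lambda^c}\langle h,x\rangle\,N(ds,dx). \tag{2.3}$$

For predictable $F$ with $\int_0^T\|F_t\|_2^2\,dt<\infty$ a.s. for all $T$, we define $\int F\,dL$ term by term from (2.3). It is an $H$-valued semimartingale whose jumps $F_tx_t$ are locally square summable. It depends neither on $\Lambda$ nor on the basis (see Section 5.1).

## 3. Definition of operator-valued COGARCH processes

**Definition 3.1.** A *kernel* is a family $(\Phi_t)_{t>0}$ of linear maps $\mathbb S\to\mathbb S$ with the following properties:

- $\Phi_t(\mathbb S^+)\subset\mathbb S^+$;
- $t\mapsto\Phi_t(X)$ is Borel for each $X$;
- $\operatorname{tr}\Phi_t(X)\le k(t)\operatorname{tr}X$ on $\mathbb S^+$, for a finite and locally integrable function $k$.

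Kernels may be unbounded at zero, as $t^{a-1}e^{-t}AXA^*$ is for $0<a<1$, and they may decay hyperbolically. They need not be sums of maps $X\mapsto KXK^*$. Thus the general "vec" form of multivariate GARCH models is included.

**Definition 3.2.** An *input* is an $\mathcal F_0$-measurable random element $f$ of $\mathcal X$. A *solution* of (1.2) is a predictable $\mathbb S^+$-valued process $V$ with paths in $\mathcal X$ such that, $dt\otimes P$-a.e.,
$$V_t=f(t)+\sum_{0<s<t}\Phi_{t-s}(z_sz_s^*),\qquad z_s=V_s^{1/2}x_s. \tag{3.1}$$
We call $G=\int V^{1/2}dL$ an *operator-valued COGARCH process* and $V$ its *volatility process*.

The series converges in trace norm for a.e. $t$, because its trace has integral at most $\int_0^Tk\cdot\sum_{s\le T}|z_s|^2$ over $[0,T]$. By the compensation formula, changing $V$ on a predictable $dt\otimes P$-null set a.s. changes none of the $z_s$. We identify such processes.

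**Theorem 3.3.** *Let $L$ be any cylindrical Lévy process and $\Phi$ any kernel.*

(i) *For every input $f$, equation (1.2) has exactly one solution. It is predictable for the augmented filtration generated by $f$ and $L$.*

(ii) *For $T,\eta>0$ there is a constant $K$, depending only on $T$, $\eta$, $k$ and $\nu$, such that the solutions for any two inputs $f,f'$ satisfy*
$$P\Big(\rho_T(V,V')^2+\sum_{s\le T}|z_s-z_s'|^2>K\rho_T(f,f')^2\Big)\le\eta .$$

The jump coefficient is not locally Lipschitz in trace norm at singular matrices. For example, the states $\operatorname{diag}(1,0)$ and $\operatorname{diag}(1,\varepsilon)$ respond to $x=(1,1)$ with squared jumps that differ by order $\sqrt\varepsilon$. The following inequality replaces the missing Lipschitz property.

**Lemma 3.4.** *Let $X,Y\in\mathbb S^+$ and $u_i,v_i\in H$, and let $\Phi^i:\mathbb S\to\mathbb S$ be positivity preserving linear maps. Whenever the two series on the left have finite trace,*
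$$\rho\Big(X+\sum_i\Phi^i(u_iu_i^*),\;Y+\sum_i\Phi^i(v_iv_i^*)\Big)^2\le2\rho(X,Y)^2+2\sum_i\operatorname{tr}\Phi^i\big((u_i-v_i)(u_i-v_i)^*\big).$$

For order (1,1) we obtain the following extension of [20, Theorems 3.2 and 3.6].

**Corollary 3.5.** *Let $A$ be bounded, let $B$ generate a strongly continuous semigroup, and let $C,Y_0\in\mathbb S^+$. For every cylindrical Lévy process there is a unique adapted process $Y$ in $\mathbb S^+$, càdlàg in trace norm, with*
$$Y_t=e^{Bt}Y_0e^{B^*t}+\sum_{0<s\le t}e^{B(t-s)}Az_sz_s^*A^*e^{B^*(t-s)},\qquad z_s=(C+Y_{s-})^{1/2}x_s. \tag{3.2}$$

## 4. Properties of the volatility process

### 4.1. Finite-dimensional approximation

The *forward curve* at time $t$ is the element of $\mathcal X$ given by
$$f_t(u)=f(t+u)+\sum_{0<s\le t}\Phi_{t+u-s}(z_sz_s^*).$$
It is the volatility that would prevail at time $t+u$ if no further jumps occurred. In particular, $f_t(u)\le V_{t+u}$ for a.e. $u$.

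**Proposition 4.1.** *Let $f^n\to f$ in $\mathcal X$ be deterministic inputs. Let $\Phi^n$ and $\Phi$ be kernels with a common bound $k$, such that $\Phi^n_t(X)\to\Phi_t(X)$ for all $t$ and $X$. Let $\Gamma_n$ be Borel sets increasing to a set of full $\nu$-measure. Let $V^n$ be the solution for $f^n$ and $\Phi^n$ when only the jumps in $\Gamma_n$ are kept. Then $V^n\to V$ and, for each $t$, $f_t^n\to f_t$ in probability in $\mathcal X$.*

**Example 4.2.** Let $B$ be bounded. Take $A_n=P_nAP_n$, $B_n=P_nBP_n$, $C_n=P_nCP_n+n^{-2}P_n$ and the initial value $P_nY_0P_n$. Then $V^n$ is the $n$-dimensional volatility process of [20], driven by the first $n$ coordinates of $L$. Proposition 4.1 applies with $k(t)=\|A\|^2e^{2\|B\|t}$. Hence $C+Y$, with $Y$ from (3.2), is the limit of the matrix models (1.1).

### 4.2. Markovian properties and stationarity

**Theorem 4.3.** *The forward curve $(f_t)$ is a time-homogeneous càdlàg Markov process in $\mathcal X$. Its semigroup preserves the bounded continuous functions. The same holds for the process $Y$ of Corollary 3.5 in $\mathbb S^+$.*

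Fix $C\in\mathbb S^+$. A *stationary solution* is a solution of
$$V_t=C+\sum_{-\infty<s<t}\Phi_{t-s}(z_sz_s^*),\qquad z_s=V_s^{1/2}x_s,\quad t\in\mathbb R, \tag{4.1}$$
for which the law of $V_{t+\cdot}$ in $\mathcal X$ does not depend on $t$. It may live on any filtered space carrying a Poisson measure with intensity $dt\,\nu(dx)$ on the whole time axis.

Our first criterion uses the counterpart of [20, Assumption 4.2].

**Assumption 4.1.** There is $\sigma<\infty$ with $\int\langle h,x\rangle^2\nu(dx)=\sigma|h|^2$ for all $h\in H$.

For $X\in\mathbb S^+$ put $\Psi(X)=\sigma\int_0^\infty\Phi_t(X)\,dt$ whenever this has finite trace, and set
$$M=\sum_{n\ge0}\Psi^n(C).$$
We say that $M$ is *finite* if all terms are defined and their traces are summable. Then $M=C+\Psi(M)$ by monotone convergence.

**Theorem 4.4.** *Under Assumption 4.1, and for any kernel, a stationary solution with $E\operatorname{tr}V_t<\infty$ exists if and only if $M$ is finite. In that case there is one with mean $M$, and every stationary solution with finite mean has mean at least $M$.*

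For $H=\mathbb R$ this is the continuous-time form of the ARCH($\infty$) condition of [11]. For $H=\mathbb R^d$ and positive definite $C$, it says that $\Psi$ has spectral radius below one. In infinite dimension no such spectral condition is needed.

**Example 4.5.** Let $B=-\beta I$ with $\beta>0$, let $A$ be the left shift on $\ell^2$, and let $C=\operatorname{diag}(c_j)$ with $c_j>0$. Then $\Psi$ has spectral radius $\theta=\sigma/(2\beta)$, and
$$\operatorname{tr}M=\sum_{n\ge0}\theta^n\sum_{j>n}c_j .$$
At $\theta=1$, a stationary solution with finite mean exists exactly when $\sum_jjc_j<\infty$. For $c_j=e^{-j^2}$, one exists for every $\theta$.

The second criterion needs no moments. It concerns the analogue of the type $\widetilde G$ noise of [20]. Let $\gamma_\tau$ be the law of a sequence of independent $N(0,\tau)$ variables.

**Assumption 4.2.** We have $\nu=\int\gamma_\tau\,\vartheta(d\tau)$, where $\vartheta$ is the Lévy measure of a subordinator. The kernel has the BEKK form $\Phi_t(X)=\sum_{j=1}^qK_j(t)XK_j(t)^*$, with bounded operators $K_j(t)$ that are strongly measurable in $t$.

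This includes the process (3.2) driven by rotation invariant cylindrical $\alpha$-stable noise.

**Theorem 4.6.** *Let Assumption 4.2 hold, and let $V^0$ be the solution with input $f\equiv C$. The following are equivalent.*

(a) *A stationary solution exists.*

(b) *The variables $\int_t^{t+1}\operatorname{tr}V_s^0\,ds$, $t\ge0$, are bounded in probability.*

*If they hold, $V^0_{t+\cdot}$ converges in law in $\mathcal X$, as $t\to\infty$, to a stationary solution, and this solution is mixing.*

*If $\sigma=\int\tau\,\vartheta(d\tau)<\infty$ and $M$ is finite, then (a) holds, and the limit is, in law, the only stationary solution with mean $M$.*

**Remark 4.7.** Bounded subsets of $\mathcal X$ are not relatively compact, so the implication from (b) to (a) does not follow from the Krylov–Bogoliubov theorem. Outside Assumption 4.2 we make no claim about uniqueness of the stationary law or convergence to it.

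## 5. Proofs and auxiliary results

### 5.1. Proofs for Section 2

**Proof of Theorem 2.1.** For finitely supported $h$, put $\chi(h)=\int(1-\cos\langle h,x\rangle)\,\nu(dx)$. The Lévy–Khintchine formula gives $\chi(h)\le-\log|Ee^{iL_1(h)}|$. So, given $\varepsilon>0$, there is $\delta>0$ with $\chi(h)\le\varepsilon/24$ for $|h|\le\delta$. Since $\chi(nh)\le n^2\chi(h)$ for integers $n$, we get
$$\chi(h)\le\tfrac{\varepsilon}{12}\big(1+|h|^2/\delta^2\big)\quad\text{for all finitely supported }h.$$
Let $F$ be a finite matrix with $\|F\|_2\le\delta$, and let $\xi$ be a standard Gaussian sequence. Then
$$\int(|Fx|^2\wedge1)\,d\nu\le3\int\big(1-e^{-|Fx|^2/2}\big)\,d\nu=3E\chi(F^*\xi)\le\varepsilon/2. \tag{5.1}$$

(i) By (5.1), the map $F\mapsto Fx$ extends by continuity. Choose $\delta_j\downarrow0$ such that the left side of (5.1) is at most $8^{-j}$ when $\|F\|_2\le2\delta_j$. Let $F_j=P_nFP_n$, with the least $n$ for which $\|F-F_j\|_2\le\delta_j$. By the Borel–Cantelli lemma, $F_jx$ converges $\nu$-a.e. for each $F$. The limit, set to zero where it does not exist, is jointly Borel.

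(ii) Let $\mathcal Q$ be the set of functions $q(x)=|Fx|^2$, where $F$ is a finite matrix with $\|F\|_2\le\delta$. It is convex, because its elements are the quadratic forms of the positive finite matrices with trace at most $\delta^2$. Let $\mathcal A=\{\varphi\in L^\infty(\nu):0\le\varphi\le1\}$, which is convex and weak\* compact. For $m\ge1$ put
$$J_m(\varphi,q)=\int_{D_m}\big(\varphi\,(q\wedge m)+1-\varphi\big)\,d\nu .$$
This is finite, affine and weak\* continuous in $\varphi$, and concave in $q$. Fan's minimax theorem [9] therefore allows us to exchange the minimum over $\varphi$ and the supremum over $q$. By (5.1),
$$\min_\varphi\sup_qJ_m(\varphi,q)=\sup_q\min_\varphi J_m(\varphi,q)=\sup_q\int_{D_m}(q\wedge1)\,d\nu\le\varepsilon/2 .$$
The compact sets $\{\varphi:\sup_qJ_m(\varphi,q)\le\varepsilon/2\}$ are thus non-empty. They decrease in $m$, so they have a common element $\varphi$. By monotone convergence,
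$$\int(\varphi q+1-\varphi)\,d\nu\le\varepsilon/2\qquad\text{for all }q\in\mathcal Q .$$
The set $\Lambda=\{\varphi\ge1/2\}$ satisfies (2.2) with $\sigma=\varepsilon/\delta^2$ for finite matrices. Fatou's lemma extends the bound to all Hilbert–Schmidt $F$.

(iii) For finitely supported $h$, subtract the two jump integrals in (2.3) from $L_t(h)$. The remainder is a Lévy process with continuous paths, hence a Brownian motion with drift. It is linear in $h$ and, by (i) and (ii), continuous in probability in $h$. Its mean and standard deviation at time one are therefore bounded by a multiple of $|h|$. The identity extends to all $h$ by continuity. □

Suppose that $\int_0^T\|F_t^n\|_2^2\,dt\to0$ in probability. Then each of the four terms of $\int F^ndL$ tends to zero in probability, uniformly on $[0,T]$. For the first three this is standard. For the last, use
$$E\sum_{s\le T,\,x_s\notin\Lambda}(|F_s^nx_s|^2\wedge1)\to0,$$
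which follows from (i), the compensation formula and bounded convergence. Simple integrands of finite rank are dense, and their integrals are expressed directly in terms of $L$. So the integral depends neither on $\Lambda$ nor on the basis.

### 5.2. Proofs for Section 3

**Proof of Lemma 3.4.** By (2.1), we may truncate the series and replace $X$, $Y$ and the values of $\Phi^i$ by their compressions to $P_nH$. So assume that all these operators are $n\times n$ matrices and that the sums are finite.

*Step 1.* Let $\Phi$ preserve positivity and let $\varepsilon>0$. Put $U=\Phi(uu^*)+\varepsilon I$ and $U'=\Phi(vv^*)+\varepsilon I$. The positive definite matrix
$$Z=U^{-1/2}(U^{1/2}U'U^{1/2})^{1/2}U^{-1/2}$$
satisfies $U'=ZUZ$. Let $(h_j)$ be an orthonormal eigenbasis of $Z$, with eigenvalues $\zeta_j$. For $F=U^{1/2}$ and $F'=ZU^{1/2}$ we have $FF^*=U$ and $F'F'^*=U'$. Moreover,
$$\|F-F'\|_2^2=\sum_j(1-\zeta_j)^2\langle h_j,Uh_j\rangle=\sum_j\big(\langle h_j,Uh_j\rangle^{1/2}-\langle h_j,U'h_j\rangle^{1/2}\big)^2 .$$
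The function $p_j(w)=\langle h_j,\Phi(ww^*)h_j\rangle^{1/2}$ is the square root of a non-negative quadratic form, hence a seminorm. The $j$th summand is therefore at most $(p_j(u)-p_j(v))^2\le p_j(u-v)^2$. Thus
$$\|F-F'\|_2^2\le\operatorname{tr}\Phi\big((u-v)(u-v)^*\big). \tag{5.2}$$

*Step 2.* We recall the proof of the Araki–Yamagami inequality
$$\rho(FF^*,F'F'^*)^2\le2\|F-F'\|_2^2 \tag{5.3}$$
for rectangular matrices of equal size. Let $S,S'$ be symmetric matrices with eigenpairs $(\lambda_i,a_i)$ and $(\lambda_j',a_j')$. Then
$$\big\||S|-|S'|\big\|_2^2=\sum_{i,j}(|\lambda_i|-|\lambda_j'|)^2\langle a_i,a_j'\rangle^2\le\|S-S'\|_2^2 .$$
Apply this to $S=\begin{pmatrix}0&F\\F^*&0\end{pmatrix}$ and the analogous $S'$. The upper left block of $|S|$ is $(FF^*)^{1/2}$, which gives (5.3).

*Step 3.* Take $F_i,F_i'$ from Step 1 for $(\Phi^i,u_i,v_i)$. Apply (5.3) to the block rows $(X^{1/2},F_1,F_2,\dots)$ and $(Y^{1/2},F_1',F_2',\dots)$. Then use (5.2) and let $\varepsilon\downarrow0$. □

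For predictable $U$ with paths in $\mathcal X$, let $\mathcal T_fU$ be the right side of (3.1) with $z_s=U_s^{1/2}x_s$. It is predictable, as each summand is.

Fix $T$ and a pair $(\Lambda,\sigma)$ as in (2.2). Let $\tau_\Lambda$ be the first time of a jump outside $\Lambda$. Choose $\lambda>0$ such that
$$2\sigma\int_0^Te^{-\lambda r}k(r)\,dr\le\tfrac14 .$$
For a stopping time $\tau\le T\wedge\tau_\Lambda$, let $\mathcal U_\tau$ be the space of predictable $\mathbb S^+$-valued processes $U$ on $[0,\tau]$ with $E\int_0^\tau\operatorname{tr}U_t\,dt<\infty$. It is complete for the metric
$$\mathsf d(U,U')^2=E\int_0^\tau e^{-\lambda t}\rho(U_t,U_t')^2\,dt .$$

**Lemma 5.1.** *If $f,f',U,U'\in\mathcal U_\tau$, then $\mathcal T_fU\in\mathcal U_\tau$ and*
$$\mathsf d(\mathcal T_fU,\mathcal T_{f'}U')^2\le2\,\mathsf d(f,f')^2+\tfrac14\,\mathsf d(U,U')^2 .$$

**Proof.** For $t\le\tau$, all jumps before $t$ lie in $\Lambda$. The compensation formula and (2.2) give
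$$E\int_0^\tau\operatorname{tr}(\mathcal T_fU)_t\,dt\le E\int_0^\tau\operatorname{tr}f(t)\,dt+\sigma\int_0^Tk\cdot E\int_0^\tau\operatorname{tr}U_t\,dt<\infty .$$
By Lemma 3.4, for a.e. $t\le\tau$,
$$\rho\big((\mathcal T_fU)_t,(\mathcal T_{f'}U')_t\big)^2\le2\rho(f(t),f'(t))^2+2\sum_{s<t,\;x_s\in\Lambda}k(t-s)\,\big|(U_s^{1/2}-U_s'^{1/2})x_s\big|^2 .$$
Multiply by $e^{-\lambda t}$, integrate over $[0,\tau]$, and apply the compensation formula and (2.2) again. □

**Proof of Theorem 3.3.** (i) By Theorem 2.1 there are sets $\Lambda_n$ satisfying (2.2) with $\nu(\Lambda_n^c)\to0$. Taking finite unions, we may assume that they increase. Then
$$\tau_n=n\wedge\tau_{\Lambda_n}\wedge\inf\Big\{t:\int_0^t\operatorname{tr}f\ge n\Big\}$$
increases to infinity a.s. By Lemma 5.1, $\mathcal T_f$ has a unique fixed point in $\mathcal U_{\tau_n}$. The restriction of a fixed point to a shorter stochastic interval is again a fixed point. So these processes are consistent and define a solution. The Picard iterates started at zero are predictable for the filtration generated by $f$ and $L$, and hence so is the solution.

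If $V$ and $V'$ are two solutions, stop $\tau_n$ further when $\int_0^t\operatorname{tr}(V+V')$ reaches $n$. Lemma 5.1 shows that $V=V'$ up to this time. These times also tend to infinity.

(ii) Choose $\Lambda$ with $T\nu(\Lambda^c)\le\eta/2$. Take any event in $\mathcal F_0$ on which $\int_0^T\operatorname{tr}(f+f')$ is bounded. Put $\tau=T\wedge\tau_\Lambda$ on this event and $\tau=0$ elsewhere. By Lemma 5.1 and uniqueness, $V,V'\in\mathcal U_\tau$ and $\mathsf d(V,V')^2\le3\,\mathsf d(f,f')^2$. As the event is arbitrary, (2.2) yields
$$E\Big[\mathbf 1_{\{\tau_\Lambda>T\}}\Big(\rho_T(V,V')^2+\sum_{s\le T}|z_s-z_s'|^2\Big)\,\Big|\,\mathcal F_0\Big]\le3(1+\sigma)e^{\lambda T}\rho_T(f,f')^2 .$$
Since $P(\tau_\Lambda\le T)\le\eta/2$, the conditional Markov inequality gives the claim with $K=6(1+\sigma)e^{\lambda T}/\eta$. □

**Proof of Corollary 3.5.** Apply Theorem 3.3 with the input and kernel stated after (1.2), and define $Y$ by the first formula in (3.2). Each summand is càdlàg in trace norm. The series converges locally uniformly, because $\sum_{s\le T}|z_s|^2<\infty$. Since $V_t=C+Y_{t-}$ a.e., the process $Y$ solves (3.2). Conversely, for any solution of (3.2), the process $C+Y_{t-}$ solves (3.1). This gives uniqueness. □

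### 5.3. Proofs for Section 4

#### 5.3.1. Approximation and the Markov property

**Proof of Proposition 4.1.** Take $\tau=T\wedge\tau_\Lambda$, and let $\mathcal T^n$ be the map of the $n$th equation. The proof of Lemma 5.1 shows that every $\mathcal T^n$ has Lipschitz constant at most $1/2$ on $\mathcal U_\tau$. Hence
$$\mathsf d(V^n,V)\le2\,\mathsf d(\mathcal T^nV,V).$$
The right side tends to zero by (2.1) and dominated convergence, because $E\sum_{s<\tau}|z_s|^2<\infty$.

As $P(\tau_\Lambda\le T)$ can be made arbitrarily small, $V^n\to V$ in probability. By (2.2), also $\sum_{s\le T}|z_s^n-z_s|^2\to0$ in probability.

Now form the forward curve with $f^n$, $\Phi^n$ and $\Gamma_n$, but with $z_s$ in place of $z_s^n$. By Lemma 3.4, its $\rho_T$-distance from $f_t^n$ tends to zero in probability. By dominated convergence, it tends to $f_t$. □

**Proof of Theorem 4.3.** The paths are càdlàg because translation is continuous in $L^1$ and the series defining $f_t$ converges locally uniformly in $t$. By Lemma 3.4,
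$$\rho_T(f_t,f_t')^2\le2\rho_{t+T}(f,f')^2+2\int_0^{t+T}k\cdot\sum_{s\le t}|z_s-z_s'|^2 .$$
So Theorem 3.3(ii) shows that $V$ and $f_t$ depend continuously in probability on the input. This gives the continuity property of the semigroup.

The process $V_{t+\cdot}$ is the solution with the $\mathcal F_t$-measurable input $f_t$ and the shifted noise, which is independent of $\mathcal F_t$. For a deterministic input, the solution is a function of the noise alone. Approximating $f_t$ by inputs with finitely many values gives the Markov property.

For $Y$ the same arguments apply, since $f_t(u)=C+e^{Bu}Y_te^{B^*u}$, and Lemma 3.4 bounds $\rho(Y_t,Y_t')$ in the same way. □

#### 5.3.2. Stationary solutions with finite mean

**Lemma 5.2.** *Let $\pi$ be an invariant law of the forward curve, concentrated on $\{f\ge C\}$. Suppose that, for each $T$,*
$$\int_t^{t+T}\operatorname{tr}(f(u)-C)\,du\to0\quad\text{in $\pi$-probability as }t\to\infty. \tag{5.4}$$
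*Then there is a stationary solution whose restriction to $\mathbb R^+$ is the solution with an input of law $\pi$.*

**Proof.** For each $n$, start the equation at time $-n$ with an input $f_{-n}$ of law $\pi$, independent of the later noise. By invariance, the joint laws of $(f_{-n},f_{-n+1},\dots)$ and the noise on $(-n,\infty)$ are consistent. Kolmogorov's theorem realizes them on one space.

Let $\mathcal F_t$ be generated by the $f_{-n}$ with $-n\le t$ and by the jumps up to time $t$. The noise is Poisson for this filtration. By uniqueness, the solutions started at different times agree, and they define a process $V$ on $\mathbb R$. It is stationary because $\pi$ is invariant under all time shifts. For a.e. $t>-n$,
$$V_t-C-\sum_{-n<s<t}\Phi_{t-s}(z_sz_s^*)=f_{-n}(t+n)-C .$$
The sum increases with $n$. By (5.4), the right side tends to zero in probability in $L^1_{\rm loc}$. This gives (4.1). □

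Under Assumption 4.1 we have $\int(Fx)(Fx)^*\nu(dx)=\sigma FF^*$, and we may take $\Lambda^c=\emptyset$. Write $(\Phi*h)(t)=\int_0^t\Phi_{t-s}(h(s))\,ds$. If $Ef\in\mathcal X$, taking expectations in the Picard iteration gives
$$EV=\sum_{n\ge0}(\sigma\Phi*)^nEf,\qquad Ef_t(u)=Ef(t+u)+\sigma\int_0^t\Phi_{t+u-s}(EV_s)\,ds. \tag{5.5}$$
For $f\equiv C$ and finite $M$, the $n$th term of the series increases to $\Psi^n(C)$ as $t\to\infty$. Hence $EV_t\uparrow M$, and
$$Ef_t(u)-C\ \uparrow\ R(u):=\sigma\int_u^\infty\Phi_r(M)\,dr. \tag{5.6}$$

**Proof of Theorem 4.4.** Let a stationary solution have finite mean $m$. Taking expectations in (4.1) gives $m=C+\Psi(m)$. By iteration, $M$ is finite and $M\le m$.

Conversely, let $M$ be finite and start from $f\equiv C$. We show that the laws of $f_t-C$, $t\ge0$, are tight in $L^1([0,T];\mathbb S)$. We do so by approximating them, uniformly in $t$, by tight families.

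First discard the jumps before time $t-r$. The expected error in $L^1([0,T];\mathbb S)$ is at most $T\operatorname{tr}R(r)$, which is small for large $r$.

In the remaining terms, replace $z_s$ by $P_nz_s$. We have
$$E\sum_{t-r\le s\le t}|z_s|^2\le\sigma r\operatorname{tr}M,\qquad E\sum_{t-r\le s\le t}|z_s-P_nz_s|^2\le\sigma r\operatorname{tr}((I-P_n)M).$$
Also $\|zz^*-(P_nz)(P_nz)^*\|_1\le2|z|\,|z-P_nz|$. By the Cauchy–Schwarz inequality, the expected additional error is at most
$$2\sigma r\int_0^{r+T}k\cdot\big(\operatorname{tr}M\cdot\operatorname{tr}((I-P_n)M)\big)^{1/2}.$$
This is small for large $n$.

What is left belongs to $\big(\sum_{t-r\le s\le t}|z_s|^2\big)\,\mathcal C$, where $\mathcal C$ is the closed convex hull of
$$\{\Phi_{a+\cdot}(ww^*):\ 0\le a\le r,\ w\in P_nH,\ |w|\le1\}.$$
This set is the continuous image of a compact set, so $\mathcal C$ is compact. It contains zero, and the scalar factor has bounded expectation. This proves tightness for each $T$, and hence tightness of $(f_t)$ in $\mathcal X$.

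By Theorem 4.3 and the Krylov–Bogoliubov argument, any weak limit point $\pi$ of the time averages of the laws of $f_t$ is invariant. It is concentrated on the closed set $\{f\ge C\}$. Apply the portmanteau theorem to the functionals $\int_a^b\langle h,(f(u)-C)h\rangle\,du$ and use (5.6). This shows that $E_\pi f(u)\le C+R(u)$ for a.e. $u$. Since $\operatorname{tr}R(u)\to0$, condition (5.4) holds, and Lemma 5.2 gives a stationary solution.

The constant function $M$ satisfies $M=C+R+\sigma\Phi*M$. By (5.5), the mean of our solution is therefore at most $M$. By the first paragraph, it equals $M$. □

#### 5.3.3. Stationary solutions without moments

The next lemma replaces compactness. It shows that a single Laplace transform controls the distance between the laws of two forward curves.

Fix $T>0$. Let $\mathcal L_T$ be the set of functions $\psi:\mathcal X\to[0,1]$ with $|\psi(f)-\psi(f')|\le\rho_T(f,f')$.

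**Lemma 5.3.** *Let Assumption 4.2 hold and let $g\in\mathcal X$ be deterministic. Let $f_t$ and $f_t'$ be the forward curves for the inputs $C$ and $C+g$. Put*
$$Q=\int_0^T\operatorname{tr}f_t,\qquad Q'=\int_0^T\operatorname{tr}f_t',\qquad c=\int_t^{t+T}\operatorname{tr}g,\qquad\delta=Ee^{-Q}-Ee^{-Q'} .$$

(i) *For all $\lambda>0$, $Ee^{-\lambda Q'}\le e^{-\lambda c}Ee^{-\lambda Q}$.*

(ii) *For each $\eta>0$ there is $\kappa$, depending only on $\eta$, $T$ and $C$, such that for all $\psi\in\mathcal L_T$,*
$$|E\psi(f_t)-E\psi(f_t')|\le\eta+3E(1-e^{-\eta Q})+\kappa\delta .$$

(iii) *If $\int\tau\,\vartheta(d\tau)<\infty$, then $\delta\le EQ'-EQ$.*

**Proof.** *Reduction to finite $\vartheta$.* Enlarging $H$ if necessary, we may assume that it is infinite-dimensional. Then $\tau=\lim_nn^{-1}\sum_{i\le n}x_i^2$ is a Borel function of the jump $x$. By Proposition 4.1 with $\Gamma_n=\{\tau>1/n\}$, statements (i) and (ii) pass from the restrictions of $\vartheta$ to $(1/n,\infty)$ to $\vartheta$ itself. So does (iii), because (5.5) shows that $EQ'-EQ$ is non-decreasing in $\sigma$. We may therefore assume that $\vartheta$ is finite.

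*A linear coupling.* Let $s_1<s_2<\cdots$ be the jump times and $\tau_1,\tau_2,\dots$ their marks. Given these and the earlier jumps of $G$, the jump at time $s_l$ is centred Gaussian with covariance $\tau_lV_{s_l}$. This determines the law of the solution.

Take standard Gaussian sequences $\alpha_l,\beta_l$ and standard normal variables $\xi_{lij}$, all independent of each other and of the times and marks. Define recursively
$$v_l=\sqrt{\tau_l}\,\Big(C^{1/2}\alpha_l+\sum_{i<l}\sum_j\xi_{lij}K_j(s_l-s_i)v_i\Big),$$
$$w_l=\sqrt{\tau_l}\,\Big(g(s_l)^{1/2}\beta_l+\sum_{i<l}\sum_j\xi_{lij}K_j(s_l-s_i)w_i\Big).$$
Comparing conditional covariances shows that $(s_l,v_l)$ has the law of the jump times and jumps for the input $C$. Likewise, $(s_l,v_l+w_l)$ has that law for the input $C+g$. We use these sequences to realize $f_t$ and $f_t'$.

Let $\mathcal G$ be generated by all $s_l$, $\tau_l$ and $\xi_{lij}$. Given $\mathcal G$, the sequence $v$ is linear in $\alpha$ and the sequence $w$ is linear in $\beta$. Consider
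$$X=\big(K_j(t+\cdot-s_i)v_i\big)_{s_i\le t,\,j\le q},\qquad Z=\big(K_j(t+\cdot-s_i)w_i\big)_{s_i\le t,\,j\le q}$$
as elements of a finite direct sum of copies of $L^2([0,T];H)$. Given $\mathcal G$, they are independent and centred Gaussian. Denote their conditional covariance operators by $\Sigma_X,\Sigma_Z$, with traces $a,b$. We have
$$Q=T\operatorname{tr}C+|X|^2,\qquad Q'=T\operatorname{tr}C+c+|X+Z|^2 .$$
By Lemma 3.4 and (2.1),
$$\rho_T(f_t,f_t')^2\le2c+2|Z|^2. \tag{5.7}$$

*The estimates.* We have $E[e^{-\lambda|X|^2}\mid\mathcal G]=\det(I+2\lambda\Sigma_X)^{-1/2}$, and the same formula holds for $X+Z$ with covariance $\Sigma_X+\Sigma_Z$. Monotonicity of the determinant gives (i).

Put $\Sigma=(I+2\Sigma_X)^{-1/2}\Sigma_Z(I+2\Sigma_X)^{-1/2}$, so that $b/(1+2a)\le\operatorname{tr}\Sigma\le b$. Then
$$\delta_{\mathcal G}:=E[e^{-Q}-e^{-Q'}\mid\mathcal G]=e^{-T\operatorname{tr}C}\det(I+2\Sigma_X)^{-1/2}\Big(1-e^{-c}\det(I+2\Sigma)^{-1/2}\Big).$$
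For positive trace class $S$ we have $1+\operatorname{tr}S\le\det(I+S)\le e^{\operatorname{tr}S}$. Hence
$$e^{-T\operatorname{tr}C-a}\Big(1-e^{-c}\big(1+\tfrac{2b}{1+2a}\big)^{-1/2}\Big)\le\delta_{\mathcal G}\le c+b. \tag{5.8}$$
Since $c+b=E[Q'-Q\mid\mathcal G]$, the upper bound gives (iii).

By (5.7) and Jensen's inequality, the left side in (ii) is at most
$$E\min\{1,\sqrt{2(c+b)}\}\le\eta+P(a>1/\eta)+P\big(a\le1/\eta,\ c+b>\eta^2/2\big).$$
On the last event, (5.8) bounds $\delta_{\mathcal G}$ below by a positive constant $1/\kappa$ depending only on $\eta$, $T$ and $C$. As $\delta_{\mathcal G}\ge0$ everywhere, this event has probability at most $\kappa\delta$.

On $\{a>1/\eta\}$ we have $E[e^{-\eta Q}\mid\mathcal G]\le(1+2\eta a)^{-1/2}<2/3$. Hence $P(a>1/\eta)\le3E(1-e^{-\eta Q})$, which proves (ii). □

**Proof of Theorem 4.6.** Let $f_t$ be the forward curve of $V^0$. Put $Q_t=\int_0^T\operatorname{tr}f_t$ and $\phi(t)=Ee^{-Q_t}$. Consider the condition

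(c) for each $T$, the family $(Q_t)_{t\ge0}$ is bounded in probability.

Since $f_t(u)\le V^0_{t+u}$, condition (b) implies (c).

*(a) implies (c).* On $\mathbb R^+$, a stationary solution $V$ solves (3.1) with the input $C+g$, where
$$g(u)=\sum_{s\le0}\Phi_{u-s}(z_sz_s^*). \tag{5.9}$$
Its forward curve at time $t$ is dominated by $V_{t+\cdot}$. Apply Lemma 5.3(i) conditionally on $g$. By stationarity,
$$Ee^{-\lambda Q_t}\ge E\exp\Big(-\lambda\int_0^T\operatorname{tr}V_s\,ds\Big)\quad\text{for all }t .$$
The right side tends to one as $\lambda\downarrow0$, which gives (c).

*(c) implies convergence of $f_t$.* By the Markov property, $f_{r+t}$ has the law of the forward curve at time $t$ for the random input $f_r=C+g$. Integrate Lemma 5.3 over $g$. Part (i) shows that $\phi$ is non-increasing, and its limit $\phi(\infty)$ is positive by (c). Part (ii) gives, for all $r\ge0$ and $\psi\in\mathcal L_T$,
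$$|E\psi(f_t)-E\psi(f_{r+t})|\le\eta+3\sup_sE(1-e^{-\eta Q_s})+\kappa\big(\phi(t)-\phi(\infty)\big). \tag{5.10}$$
Let first $t\to\infty$ and then $\eta\downarrow0$, using (c). We see that the laws of $f_t|_{[0,T]}$ are Cauchy in the bounded Lipschitz metric of a complete separable space. This holds for each $T$, so $f_t$ converges in law in $\mathcal X$ to some $\pi$. The law $\pi$ is concentrated on $\{f\ge C\}$, and it is invariant by Theorem 4.3.

*(c) implies (a) and (b).* Integrate Lemma 5.3(i) with $\lambda=1$ over $C+g\sim\pi$. By invariance,
$$\phi(\infty)\le\phi(t)\,E_\pi\exp\Big(-\int_t^{t+T}\operatorname{tr}(f(u)-C)\,du\Big).$$
Since $\phi(t)\to\phi(\infty)>0$, condition (5.4) follows. Lemma 5.2 then gives a stationary solution $V^\pi$, so (a) holds.

The law of a solution depends continuously on its input, and $V^0_{t+\cdot}$ is the solution with input $f_t$. Hence $V^0_{t+\cdot}$ converges in law to $V^\pi$. This also gives (b).

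*Mixing.* Let $(\mathsf P_t)$ be the semigroup of the forward curve. Integrating Lemma 5.3(ii) over $C+g\sim\pi$ bounds $E_\pi|\mathsf P_t\psi(f)-\mathsf P_t\psi(C)|$ by the right side of (5.10). Thus $\mathsf P_t\psi\to\int\psi\,d\pi$ in $L^1(\pi)$ for $\psi\in\bigcup_T\mathcal L_T$. These functions span a dense subspace, so the convergence holds for all bounded measurable $\psi$.

For a bounded measurable functional $\Xi$ on $\mathcal X$, let $\psi(f)$ be the expectation of $\Xi$ for the solution with input $f$. Then
$$E[\Xi(V^\pi_{t+\cdot})\mid\mathcal F_0]=\mathsf P_t\psi\ \text{ evaluated at the input of }V^\pi .$$
This converges in $L^1$ to $E\,\Xi(V^\pi)$, so $V^\pi$ is mixing.

*Uniqueness.* Let $\sigma<\infty$ and let $M$ be finite. Assumption 4.1 then holds, so Theorem 4.4 provides a stationary solution with mean $M$. In particular, (a) and (c) hold.

Let $V$ be any stationary solution with mean $M$, and let $f_t'$ be its forward curve. Then $Ef_t'(u)=C+R(u)$ for all $t$ and a.e. $u$. By (5.6),
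$$E\int_0^T\operatorname{tr}f_t'-EQ_t\to0 .$$
Apply Lemma 5.3(ii) and (iii) conditionally on the curve $g$ in (5.9). This shows that $E\psi(f_t')-E\psi(f_t)\to0$ for all $T$ and all $\psi\in\mathcal L_T$. So $f_t'$ converges in law to $\pi$, and $V_{t+\cdot}$ converges in law to $V^\pi$. Since $V$ is stationary, it has the law of $V^\pi$. □

## References

[1] Applebaum, D. and Riedle, M. (2010). Cylindrical Lévy processes in Banach spaces. *Proc. Lond. Math. Soc.* **101** 697–726.

[2] Araki, H. and Yamagami, S. (1981). An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* **81** 89–96.

[3] Aue, A., Horváth, L. and Pellatt, D.F. (2017). Functional generalized autoregressive conditional heteroskedasticity. *J. Time Series Anal.* **38** 3–21.

[4] Benth, F.E., Rüdiger, B. and Süss, A. (2018). Ornstein–Uhlenbeck processes in Hilbert space with non-Gaussian stochastic volatility. *Stochastic Process. Appl.* **128** 461–486.

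[5] Bhatia, R., Jain, T. and Lim, Y. (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* **37** 165–191.

[6] Brockwell, P., Chadraa, E. and Lindner, A. (2006). Continuous-time GARCH processes. *Ann. Appl. Probab.* **16** 790–826.

[7] Cox, S., Cuchiero, C. and Khedher, A. Infinite-dimensional Wishart processes. arXiv:2304.03490.

[8] Cox, S., Karbach, S. and Khedher, A. (2022). Affine pure-jump processes on positive Hilbert–Schmidt operators. *Stochastic Process. Appl.* **151** 191–229.

[9] Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39** 42–47.

[10] Fuchs, C.A. and Caves, C.M. (1995). Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.* **3** 345–356.

[11] Giraitis, L., Kokoszka, P. and Leipus, R. (2000). Stationary ARCH models: Dependence structure and central limit theorem. *Econometric Theory* **16** 3–22.

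[12] Haug, S., Klüppelberg, C. and Straub, G. Fractionally integrated COGARCH processes. arXiv:1501.03694.

[13] Jakubowski, A. and Riedle, M. (2017). Stochastic integration with respect to cylindrical Lévy processes. *Ann. Probab.* **45** 4273–4306.

[14] Klüppelberg, C., Lindner, A. and Maller, R. (2004). A continuous-time GARCH process driven by a Lévy process: Stationarity and second-order behaviour. *J. Appl. Probab.* **41** 601–622.

[15] Kosmala, T. and Riedle, M. (2021). Variational solutions of stochastic partial differential equations with cylindrical Lévy noise. *Discrete Contin. Dyn. Syst. Ser. B* **26** 2879–2898.

[16] Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* **11**.

[17] Mayerhofer, E., Pfaffel, O. and Stelzer, R. (2011). On strong solutions for positive definite jump diffusions. *Stochastic Process. Appl.* **121** 2072–2086.

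[18] Pedersen, R.S. and Wintenberger, O. (2018). On the tail behavior of a class of multivariate conditionally heteroskedastic processes. *Extremes* **21** 261–284.

[19] Powers, R.T. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.* **16** 1–33.

[20] Stelzer, R. (2010). Multivariate COGARCH(1,1) processes. *Bernoulli* **16** 80–115.

[21] Stelzer, R. and Vestweber, J. Geometric ergodicity of the multivariate COGARCH(1,1) process. arXiv:1701.07859.
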